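\documentclass[11pt]{article}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Global Dynamic Transverse Feedback Linearization (GDTFL) Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Sp}{span}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Dynamic transverse feedback linearization\\ without involutivity conditions}
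\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when an invariant submanifold can be made, by dynamic state feedback, the projection of the zero dynamics manifold of an output with well-defined relative degree. The system is smooth and control-affine, with any number of inputs, and the motion on the submanifold is prescribed. We prove that a finite-dimensional compensator makes the transverse dynamics exactly linear and controllable, in a neighbourhood of the whole submanifold, if and only if the transverse linearization satisfies the controllability rank condition with brackets of bounded length. No involutivity, constant rank or topological condition is needed. The compensator adds tangential states, which are exponentially stable on the target, and in general it is singular there. For analytic single-input systems satisfying the usual direct sum condition, we also determine exactly when a nonsingular compensator exists.
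\end{abstract}

\section{Introduction}
\label{sec:intro}

Path following, synchronization and output regulation all require the state of a control system to reach an invariant submanifold $\Gamma$. Transverse feedback linearization reduces this task to a linear one. It seeks coordinates $(\eta,\xi)$ and a feedback such that $\Gamma=\{\xi=0\}$ and $\xi$ obeys a controllable linear time-invariant equation. The idea is due to Banaszuk and Hauser~\cite{BanHau95}, who treated periodic orbits.

The static theory is well developed. Nielsen and Maggiore~\cite{NieMag08} found necessary and sufficient conditions for the local problem under a regularity hypothesis, and D'Souza and Nielsen~\cite{DSoNie21} gave an algorithm for it. Nielsen~\cite{Nie14} solved the regular single-input problem in which the transverse output must be a function of given measurements. Sufficient conditions for a solution along the whole of $\Gamma$ are given in~\cite{NieMag06,Nie14} for single-input systems when $\Gamma$ is a generalized cylinder. Each of these results has a controllability hypothesis and an involutivity hypothesis. The first is natural for a control problem. The second is restrictive, and it excludes such standard systems as the ball and beam~\cite{HauSasKok92}.

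Dynamic feedback has been used to obtain transverse normal forms for particular vehicles~\cite{AkhNieWas15}, but we know of no general existence criterion. Experience with full-state linearization suggests that there is little to gain. For single-input systems, regular dynamic feedback linearizes only those systems that static feedback does~\cite{ChaLevMar89}, and with more inputs dynamic linearizability is still not generic~\cite{Rou94}; see also~\cite{FLMR95}. For an arbitrary system with controllable linearization at an equilibrium, dynamic feedback is known to remove the nonlinear terms up to a finite degree~\cite{KanKre92,Kan94}.

The transverse problem turns out to behave differently. It leaves the tangential states unlinearized, and a compensator may add tangential states of its own. We show that this freedom removes every obstruction except controllability.

\subsection{Contributions}

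The paper makes three contributions. 1) Theorem~\ref{thm:main} shows that the dynamic problem, with prescribed motion on $\Gamma$, is solvable in a neighbourhood of all of $\Gamma$ if and only if the brackets $ad_f^jg_i$ of some bounded length span the directions transverse to $\Gamma$. The normal form is exact, and it is analytic when the data are. The compensator can be chosen to have as many inputs as the plant and an invertible linearization. Alternatively, with more inputs, it can be chosen to reproduce every trajectory near $\Gamma$ whose input is small together with finitely many derivatives. As far as we know, the theorem is new even when $\Gamma$ is a point. 2) For analytic single-input systems satisfying the controllability condition of~\cite{Nie14}, Theorem~\ref{thm:nonsingular} shows that a \emph{nonsingular} compensator exists exactly when the involutivity condition of~\cite{Nie14}, in its full information form, holds at the points of $\Gamma$. The regularity and cylinder hypotheses of that paper are not required. Hence the singularities in Theorem~\ref{thm:main} cannot be avoided in general. 3) Proposition~\ref{prop:lower} gives, for single-input compensators, a lower bound on the number of added tangential states.

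The compensators constructed here use the full state of the plant. We make no claim about compensators driven only by a measured output.

Two ingredients of the proof are classical. A linear system satisfying the rank condition of~\cite{SilMea67} has a right inverse that is a differential operator~\cite{Gro86,Cor07}. Newton's method then gives solutions to any finite order, much as in~\cite{Kan94}. It loses derivatives at each step, and Gromov~\cite{Gro86} reaches exact solutions by Nash's smoothing iteration, which does not produce a finite-dimensional feedback. The new step, Proposition~\ref{prop:exact}, stops the iteration after finitely many steps and absorbs the remaining error exactly into an ordinary differential equation. Its use of powers of an ideal is in the spirit of Tougeron's implicit function theorem~\cite{Tou72}.

\section{Motivating example}
\label{sec:motivation}

Consider the system
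\begin{equation}
\dot x_1=x_2+x_3^4,\qquad \dot x_2=x_3,\qquad \dot x_3=u
\label{eq:example}
\end{equation}
with target $\Gamma=\{0\}$. Its linearization is a chain of integrators. However, $g=\partial_3$ and $ad_fg=-\partial_2-4x_3^3\partial_1$ satisfy $ad_g^3(ad_fg)=-24\,\partial_1$. Involutivity therefore fails at the target itself, and no function of $x$ has relative degree three there.

Take a chain of five integrators $\dot\xi_1=\xi_2,\ldots,\dot\xi_5=v$ and one more variable $z$. Put $\gamma\coloneqq\xi_3^2(3\xi_4-\xi_3)$. By the implicit function theorem, the equation
\[
\omega=1+\gamma\,\omega^4+z\left(6\xi_4^2+3\xi_3\xi_5-6\xi_3\xi_4+\xi_3^2\right)
\]
defines an analytic function $\omega(\xi,z)$ near the origin with $\omega(0,0)=1$. Let
\begin{equation}
\dot z=-z+\xi_3\omega^4,\qquad
x_1=\xi_1+z\xi_3^3,\quad x_2=\xi_2+z\gamma,\quad x_3=\xi_3\omega .
\label{eq:exparam}
\end{equation}
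Differentiation gives
\[
\dot x_1=\xi_2+z\gamma+\xi_3^4\omega^4=x_2+x_3^4,\qquad
\dot x_2=\xi_3+\gamma\xi_3\omega^4+z(\dot\gamma-\gamma)=x_3 .
\]
Thus $x$ solves~\eqref{eq:example} with the input $u=\frac{\dd}{\dd t}(\xi_3\omega)$, which is an affine function of $v$. The map $(\xi,z)\mapsto(x,\xi_4,\xi_5,z)$ is tangent to the identity at the origin, so it is a local change of coordinates. We have therefore found a compensator, with state $(\xi_4,\xi_5,z)$ and input $v$, for which the output $\xi_1$ has relative degree five. On its zero dynamics manifold $\{\xi=0\}$ we have $x=0$, $u=0$ and $\dot z=-z$.

The essential property of~\eqref{eq:exparam} is that $\xi=0$ forces $x=0$ \emph{whatever the value of $z$}. This is much stronger than having a minimum phase output. For instance, a small input that steers the linear system to $\xi=0$ at time $T$ steers the nonlinear plant exactly to the target at time $T$. The main result shows that the same construction is always possible.

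\section{Preliminaries}

This section fixes the notation and introduces the ring of functions in which the construction takes place.

\subsection{Notation}

Smooth means $C^\infty$, and submanifolds are embedded. Lie derivatives and iterated brackets are written $L_f\lambda$ and $ad_f^jg$, and $\phi^f_t$ is the flow of $f$. If a distribution $\Gg$ is given by a list of vector fields, $\inv(\Gg)(x)$ is the set of values at $x$ of the Lie algebra they generate.

For a submanifold $\Gamma\subset\R^n$, let $\Pi(\eta)$ be the orthogonal projector onto $T_\eta\Gamma$. Let $N\Gamma=\{(\eta,\tau):\eta\in\Gamma,\ \Pi(\eta)\tau=0\}$ be the normal bundle, and $\pr$ the nearest point retraction of a tubular neighbourhood onto $\Gamma$. These objects are analytic if $\Gamma$ is. We use the following form of the inverse function theorem~\cite[Chapter 1, \S8]{GuiPol74}.

\begin{lemma}
\label{lem:ift}
Suppose that a smooth map restricts to an embedding of a closed submanifold $N$, and that its differential is invertible at every point of $N$. Then it maps a neighbourhood of $N$ diffeomorphically onto an open set.
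\end{lemma}

\subsection{Germs, ideals and derivations}
\label{sec:germs}

Fix $\mu\geq1$ and variables $\lambda_0,\lambda_1,\ldots\in\R^\mu$, to be thought of as the successive derivatives of a free signal. Let $\Rr$ be the ring of germs along $\Gamma\times\{0\}$ of smooth functions of $\eta\in\Gamma$ and of finitely many $\lambda_j$. Any finite set of identities in $\Rr$ involves finitely many variables and holds on one neighbourhood of the whole of $\Gamma\times\{0\}$. Let $\mm$ be the ideal generated by the components of the $\lambda_j$. By Taylor's formula it consists of the germs that vanish when all $\lambda_j=0$. We say that a vector or matrix belongs to an ideal if its entries do.

Call $w\in\Rr^n$ \emph{tangent} if $\Pi w=w$. The derivative with respect to $\eta$ in the direction of a tangent $w$ is the derivation
\begin{equation}
\partial_w=\sum_{i=1}^n w_i\,\partial_{\Pi e_i},
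\label{eq:dw}
\end{equation}
where $e_1,\ldots,e_n$ is the natural basis of $\R^n$. The Leibniz rule has two consequences that we use repeatedly. For any ideal $I$ and any $s\geq1$, every derivation maps $I^s$ into $I^{s-1}$. A derivation that preserves $I$ also preserves $I^s$.

\section{Problem formulation}
\label{sec:problem}

Consider a smooth system on an open subset of $\R^n$,
\begin{equation}
\dot x=f(x)+g(x)u\eqqcolon F(x,u),\qquad u\in\R^m ,
\label{eq:system}
\end{equation}
and a closed controlled invariant submanifold $\Gamma$ of codimension $r\geq1$. A smooth feedback that renders $\Gamma$ invariant is part of the data, since it prescribes the desired motion on $\Gamma$. We extend it to a neighbourhood by means of $\pr$ and absorb it in $f$. From now on, therefore, \emph{$f$ is tangent to $\Gamma$}. With $g_1,\ldots,g_m$ the columns of $g$, define
\[
\Gg_i\coloneqq\Sp\{ad_f^jg_l:\ 0\leq j\leq i,\ 1\leq l\leq m\}.
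\]

A \emph{compensator} is a smooth system
\begin{equation}
\dot\zeta=a(x,\zeta)+b(x,\zeta)v,\qquad u=\alpha(x,\zeta)+\beta(x,\zeta)v,\qquad v\in\R^\mu,
\label{eq:comp}
\end{equation}
defined on an open set $O\subseteq\R^n\times\R^d$. The \emph{extended system}~\eqref{eq:system},~\eqref{eq:comp} has drift $\tilde f=(f+g\alpha,a)$ and input matrix $\tilde g=(g\beta,b)$. Its distributions are denoted $\tilde\Gg_i$. We write $\pi(x,\zeta)=x$.

\begin{problem}
Find a compensator~\eqref{eq:comp}, a manifold $\Sigma$, and a diffeomorphism $(x,\zeta)\mapsto(\sigma,\xi)$ from $O$ onto an open subset of $\Sigma\times\R^\kappa$ such that
\begin{itemize}
\item[(i)] the set $\tilde\Gamma\coloneqq\{\xi=0\}$ satisfies $\pi(\tilde\Gamma)=\Gamma$, and $\alpha=0$ on $\tilde\Gamma$;
\item[(ii)] the extended system takes the form
\begin{equation}
\dot\sigma=f_0(\sigma,\xi)+g_0(\sigma,\xi)v,\qquad \dot\xi=A_c\xi+B_cv,
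\label{eq:normal}
\end{equation}
with $(A_c,B_c)$ in Brunovsk\'y normal form.
\end{itemize}
\end{problem}

The first components of the integrator chains in~\eqref{eq:normal} form an output with a well-defined vector relative degree and with zero dynamics manifold $\tilde\Gamma$. Condition (i) says that, on this manifold, the plant is on $\Gamma$ and performs the prescribed motion. As in~\cite{Nie14}, ``global'' refers to a neighbourhood of the whole target. The local problem is the special case in which the state space is replaced by a neighbourhood of a point.

A compensator should not discard the control authority of the plant. We consider two ways of making this precise.

\begin{definition}
A solution of GDTFL is \emph{linearly invertible} if $\mu=m$ and the linearization of the extended system along every trajectory in $\tilde\Gamma$ has a well-defined vector relative degree from $v$ to $u$.

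It \emph{lifts trajectories} if there are an integer $J$ and a neighbourhood $V$ of $\Gamma\times\{0\}$ in $\R^n\times\R^{m(J+1)}$ with the following property: every smooth trajectory $(x(t),u(t))$ of~\eqref{eq:system} along which $(x,u,\dot u,\ldots,u^{(J)})$ stays in $V$ is produced by a trajectory of the extended system.
\end{definition}

\section{Main result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
GDTFL is solvable if and only if there is an integer $\nu$ such that
\begin{equation}
(\forall x\in\Gamma)\qquad T_x\Gamma+\Gg_\nu(x)=\R^n .
\tag{C}\label{eq:C}
\end{equation}
Suppose that~\eqref{eq:C} holds and let $k>0$. Then there is a linearly invertible solution, and there is a solution with $\mu=2n+m$ that lifts trajectories. Each can be chosen with $\sigma=(\eta,\tau,z)\in N\Gamma\times\R^q$, with $\|\tau(t)\|=e^{-kt}\|\tau(0)\|$, and with
\begin{equation}
\begin{aligned}
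\dot\eta&=f(\eta)+w(\eta,\xi,z), &\qquad x&=X(\eta,\xi,z),\\
\dot z&=Hz+Z(\eta,\xi,z), & u&=U(\eta,\xi,z),\\
\dot\xi&=A_c\xi+B_cv .
\end{aligned}
\label{eq:fine}
\end{equation}
Here $X-\eta$, $U$, $w$ and $Z$ vanish when $\xi=0$, and $-k$ is the only eigenvalue of $H$. If $f$, $g$ and $\Gamma$ are analytic, so are these solutions.
\end{theorem}

To prove sufficiency we first construct a system~\eqref{eq:fine} whose trajectories are mapped to trajectories of the plant. Section~\ref{sec:approx} does this approximately and Section~\ref{sec:exact} does it exactly. Section~\ref{sec:realize} then realizes~\eqref{eq:fine} by a compensator. In these three subsections~\eqref{eq:C} is assumed, with $\nu\geq1$ without loss of generality.

\subsection{Approximate solutions}
\label{sec:approx}

A \emph{candidate} is a triple $p=(X,U,w)\in\Rr^n\times\Rr^m\times\Rr^n$ such that $w$ is tangent and $X-\eta$, $U$, $w$ belong to $\mm$. Its total derivative and its residual are
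\[
D_w\coloneqq\partial_{f(\eta)+w}+\sum_{j\geq0}\lambda_{j+1}\cdot\frac{\partial}{\partial\lambda_j},
\qquad E(p)\coloneqq D_wX-F(X,U).
\]
The derivation $D_w$ preserves $\mm$, and $E(p)\in\mm$.

Fix a candidate and write $D=D_w$ and $\nabla=D-F_x(X,U)$. Let $T$ be the matrix with columns $\partial_{\Pi e_i}X$, so that $T=T\Pi$. Set
\[
B_0\coloneqq g(X),\qquad B_{j+1}\coloneqq-\nabla B_j .
\]
For an increment $\delta=(\delta X,\delta U,\delta w)\in\mm$ with $\delta w$ tangent, expansion gives
\begin{equation}
\begin{aligned}
E(p+\delta)&=E(p)+L\delta+\partial_{\delta w}\delta X-Q(\delta),\\
L\delta&\coloneqq\nabla\delta X-B_0\,\delta U+T\,\delta w .
\end{aligned}
\label{eq:expand}
\end{equation}
Here $Q(\delta)$ is the second order Taylor remainder of $F$. It is a combination, with coefficients in $\Rr$, of products of two components of $(\delta X,\delta U)$.

Modulo $\mm$ we have $T=\Pi$ and $B_j=(-1)^jad_f^jg(\eta)$. By~\eqref{eq:C}, the matrix $M=[\,T\ B_0\ \cdots\ B_\nu\,]$ has rank $n$ along $\Gamma\times\{0\}$. The blocks $S,S_0,\ldots,S_\nu$ of $M^\top(MM^\top)^{-1}$ therefore have entries in $\Rr$ and satisfy
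\begin{equation}
TS+\sum_{j=0}^\nu B_jS_j=I_n,\qquad \Pi S=S .
\label{eq:bezout}
\end{equation}
No basis is selected among the columns of $M$. This is why we need no constant rank hypothesis, and why~\eqref{eq:bezout} holds along all of $\Gamma$.

For a derivation $\Delta$ and $e\in\Rr^n$, define $R_\Delta e=(\delta X,\delta U,\delta w)$ by
\begin{equation}
\delta X=-\sum_{j=1}^\nu\sum_{i=0}^{j-1}B_i\,\Delta^{j-1-i}(S_je),\qquad
\delta U=-\sum_{j=0}^\nu\Delta^j(S_je),\qquad \delta w=Se .
\label{eq:R}
\end{equation}
For $c\in\Rr^m$ we have $\nabla(B_ic)=B_iDc-B_{i+1}c$, and so
\begin{equation}
\nabla\sum_{i=0}^{j-1}B_iD^{j-1-i}c=B_0D^jc-B_jc .
\label{eq:telescope}
\end{equation}
Together with~\eqref{eq:bezout}, this shows that
\begin{equation}
LR_De=e .
\label{eq:rightinv}
\end{equation}

The \emph{defect ideal} of a candidate $p_0=(X_0,U_0,w_0)$ is the ideal $\Dd\subseteq\mm$ generated by the components of $D_{w_0}^jE(p_0)$, $j\geq0$.

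\begin{lemma}
\label{lem:newton}
For every candidate $p_0$ and every $s\geq1$ there is a candidate $p$ with $p-p_0\in\Dd$ and $E(p)\in\Dd^s$.
\end{lemma}

\begin{proof}
If $w-w_0\in\Dd$, then $\partial_{w-w_0}$ maps $\Rr$ into $\Dd$ by~\eqref{eq:dw}. Hence $D_w=D_{w_0}+\partial_{w-w_0}$ preserves $\Dd$ and its powers.

The claim holds for $s=1$ with $p=p_0$. We show that if $p$ works for $s$, then another candidate works for $2s$. Put
\[
e\coloneqq-E(p),\qquad \delta w\coloneqq Se,\qquad D'\coloneqq D+\partial_{\delta w},\qquad \delta\coloneqq R_{D'}e .
\]
Since $D'=D_{w+\delta w}$ preserves $\Dd^s$, we have $\delta\in\Dd^s$. With $\nabla'=D'-F_x(X,U)$, formula~\eqref{eq:expand} reads
\[
E(p+\delta)=-e+\nabla'\delta X-B_0\,\delta U+T\,\delta w-Q(\delta).
\]
Now $\nabla'(B_ic)=B_iD'c-B_{i+1}c+(\partial_{\delta w}B_i)c$. The sum telescopes as in~\eqref{eq:telescope}, and~\eqref{eq:bezout} leaves
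\[
E(p+\delta)=-\sum_{j=1}^\nu\sum_{i=0}^{j-1}(\partial_{\delta w}B_i)\,(D')^{j-1-i}(S_je)-Q(\delta).
\]
Every term contains two factors from $\Dd^s$.
\end{proof}

\subsection{Exact solutions}
\label{sec:exact}

Given further variables $z\in\R^q$, let $\Rr'$ be the ring of germs along $\Gamma\times\{0\}\times\{0\}$ of functions of $\eta$, $z$ and finitely many $\lambda_j$. We use the same letter for an ideal of $\Rr$ and for the ideal it generates in $\Rr'$.

\begin{proposition}
\label{prop:exact}
Let $p_0=(X_0,U_0,w_0)$ be a candidate with defect ideal $\Dd$, and let $k>0$. There exist an integer $q$, a $q\times q$ matrix $H$ whose only eigenvalue is $-k$, and vectors $\hat X,\hat U,\hat w,Z$ over $\Rr'$, with $\hat w$ tangent, such that
\begin{equation}
\hat X-X_0,\quad\hat U-U_0,\quad\hat w-w_0,\quad Z\ \in\ \Dd
\label{eq:inD}
\end{equation}
and
\begin{equation}
\partial_{f(\eta)+\hat w}\hat X+\sum_{j\geq0}\frac{\partial\hat X}{\partial\lambda_j}\lambda_{j+1}
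+\frac{\partial\hat X}{\partial z}(Hz+Z)=F(\hat X,\hat U).
\label{eq:pde}
\end{equation}
\end{proposition}

\begin{proof}
Let $N\coloneqq4\nu+3$. By Lemma~\ref{lem:newton} there is a candidate $p=(X,U,w)$ with $p-p_0\in\Dd$ and $E(p)\in\Dd^{N+1}$. Only finitely many elements of $\Dd$ are needed to express this membership. Hence $E(p)\in I^{N+1}$ for some finitely generated ideal $I\subseteq\Dd$. Let $\theta_1,\ldots,\theta_\ell$ generate $I^N$ and put
\[
\Theta\coloneqq[\,\theta_1I_n\ \cdots\ \theta_\ell I_n\,].
\]

Take $z=(z_0,\ldots,z_\nu)$ with $z_i\in\R^{n\ell}$. Write $(s+k)^{\nu+1}=s^{\nu+1}+\sum_{i=0}^\nu k_is^i$ and define
\[
Hz\coloneqq\Big(z_1,\ \ldots,\ z_\nu,\ -\sum_{i=0}^\nu k_iz_i\Big).
\]
Extend $D=D_w$ to $\Rr'$ by adding the term $(Hz)\cdot\partial/\partial z$. The operators $\nabla$, $L$, $R_D$ of the candidate $p$ extend accordingly, and~\eqref{eq:rightinv} remains true.

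We construct an element of the kernel of $L$ whose dependence on $z_\nu$ is prescribed. Define matrices over $\Rr$ by
\[
C_\nu\coloneqq\Theta,\qquad C_{i-1}\coloneqq k_i\Theta-\nabla C_i,\quad i=\nu,\ldots,0 .
\]
Then
\[
\nabla\sum_{i=0}^\nu C_iz_i
=\sum_{i=0}^\nu(\nabla C_i-k_i\Theta)z_i+\sum_{i=1}^\nu C_{i-1}z_i=-C_{-1}z_0 .
\]
Let
\[
\delta=(\delta X,\delta U,\delta w)\coloneqq\Big(\sum_{i=0}^\nu C_iz_i,\ 0,\ 0\Big)+R_D(C_{-1}z_0).
\]
The first component of $R_D$ differentiates at most $\nu-1$ times, so the first component of $R_D(C_{-1}z_0)$ does not involve $z_\nu$. Using~\eqref{eq:rightinv}, we obtain
\begin{equation}
L\delta=0,\qquad \frac{\partial\,\delta X}{\partial z_\nu}=\Theta .
\label{eq:kernel}
\end{equation}

Next we count powers of $I$. Each application of $D$ or $\nabla$ lowers the power by at most one. Thus $C_{-1},\ldots,C_\nu\in I^{N-\nu-1}=I^{3\nu+2}$, and by~\eqref{eq:R},
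\[
\delta w\in I^{3\nu+2},\qquad \delta X,\ \delta U\in I^{2\nu+2}.
\]
It follows that $Q(\delta)\in I^{4\nu+4}=I^{N+1}$. By~\eqref{eq:dw} and $\nu\geq1$, we also have $\partial_{\delta w}\delta X\in I^{5\nu+3}\subseteq I^{N+1}$. Since $I^{N+1}=\theta_1I+\cdots+\theta_\ell I$, there is a vector $Z_\nu\in I$ of length $n\ell$ such that
\begin{equation}
E(p)+\partial_{\delta w}\delta X-Q(\delta)=-\Theta Z_\nu .
\label{eq:absorb}
\end{equation}

Set $(\hat X,\hat U,\hat w)\coloneqq p+\delta$ and $Z\coloneqq(0,\ldots,0,Z_\nu)$. Then~\eqref{eq:inD} holds. The left side of~\eqref{eq:pde} is $(D+\partial_{\delta w}+Z_\nu\cdot\partial/\partial z_\nu)(X+\delta X)$. Expanding as in~\eqref{eq:expand}, the difference between the two sides of~\eqref{eq:pde} is
\[
E(p)+L\delta+\partial_{\delta w}\delta X-Q(\delta)+\frac{\partial\,\delta X}{\partial z_\nu}Z_\nu .
\]
This is zero by~\eqref{eq:kernel} and~\eqref{eq:absorb}.
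\end{proof}

The increment $\delta$ is fixed before $Z_\nu$ is chosen, and no derivative of $Z_\nu$ occurs. Equation~\eqref{eq:absorb} is therefore solved by a single division, and there is no question of convergence.

\subsection{Realization by a compensator}
\label{sec:realize}

Choose $K$ so large that the functions in Proposition~\ref{prop:exact} involve only $\lambda_0,\ldots,\lambda_{K-2}$. Put $\xi=(\lambda_0,\ldots,\lambda_{K-1})$ and $v=\lambda_K$, and drop the hats. This gives a system of the form~\eqref{eq:fine}. Because $\Dd\subseteq\mm$, the functions $X-\eta$, $U$, $w$, $Z$ vanish when $\xi=0$, for all small $z$. By~\eqref{eq:pde}, $(X,U)$ maps the trajectories of this system to trajectories of~\eqref{eq:system}.

\begin{lemma}
\label{lem:realize}
Suppose that $X$ is a submersion at every point of $\Gamma\times\{0\}\times\{0\}$. Then GDTFL has a solution with the normal form~\eqref{eq:fine}, defined on a neighbourhood of $\{\tau=0,\ \xi=0,\ z=0\}$, for which $\|\tau(t)\|=e^{-kt}\|\tau(0)\|$.
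\end{lemma}

\begin{proof}
Write $\chi=(\xi,z)\in\R^d$ and $P(\eta)=\frac{\partial X}{\partial\chi}(\eta,0)$. The hypothesis says that $T_\eta\Gamma+\im P(\eta)=\R^n$. Define
\[
\Psi:(\eta,\tau,\chi)\longmapsto(x,\zeta)=\big(X(\eta,\chi),\ \chi+P(\eta)^\top\tau\big)
\]
near the set $\{\tau=0,\chi=0\}$ in $N\Gamma\times\R^d$. Both spaces have dimension $n+d$, and $\Psi(\eta,0,0)=(\eta,0)$. A vector $(\eta',\tau',\chi')$ in the kernel of $\dd\Psi$ at $(\eta,0,0)$ satisfies
\[
\eta'+P\chi'=0,\qquad \chi'=-P^\top\tau',\qquad \eta'\in T_\eta\Gamma,\qquad\tau'\perp T_\eta\Gamma .
\]
The inner product of the first equation with $\tau'$ gives $P^\top\tau'=0$. So $\tau'$ is orthogonal to $T_\eta\Gamma+\im P$, and the whole vector is zero. By Lemma~\ref{lem:ift}, $\Psi$ is a diffeomorphism from a neighbourhood of $\{\tau=0,\chi=0\}$ onto an open set $O\supset\Gamma\times\{0\}$.

Append to~\eqref{eq:fine} the equation
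\[
\dot\tau=-k\tau-\dot\Pi\tau,\qquad \dot\Pi\coloneqq\partial_{f(\eta)+w}\Pi .
\]
Since $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$, the relation $\Pi\tau=0$ implies $\frac{\dd}{\dd t}(\Pi\tau)=0$ and $\tau^\top\dot\Pi\tau=0$. We thus have a control-affine system on an open subset of $N\Gamma\times\R^d$, along which $\|\tau\|$ decays as claimed.

Transport this system to $O$ by $\Psi$. By~\eqref{eq:pde}, its $x$-component is $f(x)+g(x)\alpha(x,\zeta)$ with $\alpha=U\circ\Psi^{-1}$. Its $\zeta$-component is affine in $v$ and defines $a$ and $b$. It is therefore an extended system, with $\beta=0$. On $\{\xi=0\}$ we have $x=\eta$ and $\alpha=0$, which is property (i).
\end{proof}

The variable $\tau$ removes the topological obstruction. A static solution trivializes the normal bundle of $\Gamma$, so none exists if that bundle is not trivial. Here the lifted target $\tilde\Gamma$ is an open subset of $N\Gamma\times\R^q$, and it is the normal bundle of $\tilde\Gamma$ that is trivialized.

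\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Necessity.} For a vector field $Y$ on $O$, let $Y^x=\dd\pi\,Y$. Then
\begin{equation}
[\tilde f,Y]^x=L_{\tilde f}Y^x-F_x(x,\alpha)Y^x-g\,L_Y\alpha .
\label{eq:xbracket}
\end{equation}
Say that $Y$ has \emph{level $i$} if, on $\tilde\Gamma$, the vector $Y^x$ is a combination with smooth coefficients of the vectors $ad_f^jg_l(x)$ with $j\leq i$. The field $\tilde f$ is tangent to $\tilde\Gamma$, and $\alpha=0$ there. Hence~\eqref{eq:xbracket} shows that
\begin{equation}
Y\text{ has level }i\quad\Longrightarrow\quad[\tilde f,Y]\text{ has level }i+1 .
\label{eq:level}
\end{equation}
The columns of $\tilde g$ have level $0$, so $\dd\pi\,\tilde\Gg_j\subseteq\Gg_j$ on $\tilde\Gamma$. By~\eqref{eq:normal}, the $\xi$-component of $ad^j_{\tilde f}\tilde g$ is $(-A_c)^jB_c$. Therefore $T\tilde\Gamma+\tilde\Gg_{\kappa-1}$ is the whole tangent space at each point of $\tilde\Gamma$. Applying $\dd\pi$ and using $\pi(\tilde\Gamma)=\Gamma$ gives~\eqref{eq:C} with $\nu=\kappa-1$.

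\medskip
For sufficiency, we apply Proposition~\ref{prop:exact} to two different candidates and verify the hypothesis of Lemma~\ref{lem:realize} for each.

\medskip
\emph{A solution that lifts trajectories.} Let $\mu=2n+m$, split $\lambda_j=(\lambda^x_j,\lambda^u_j,\lambda^w_j)\in\R^n\times\R^m\times\R^n$, and take
\[
p_0=\big(\eta+\lambda_0^x,\ \lambda_0^u,\ \Pi(\eta)\lambda_0^w\big).
\]
To a smooth trajectory $(x(t),u(t))$ of~\eqref{eq:system} near $\Gamma$ associate the curve
\begin{equation}
\eta=\pr(x),\qquad\lambda_0=\big(x-\eta,\ u,\ \dot\eta-f(\eta)\big),\qquad\lambda_j=\frac{\dd^j\lambda_0}{\dd t^j}.
\label{eq:lift}
\end{equation}
Along this curve $\dot\eta=f(\eta)+w_0$, so $D_{w_0}$ acts as $\dd/\dd t$. Moreover $X_0=x$ and $U_0=u$. Hence $E(p_0)$ and all $D_{w_0}^jE(p_0)$ vanish along the curve.

Each $\lambda_j$ in~\eqref{eq:lift} is a smooth function of $(x,u,\ldots,u^{(j)})$. It vanishes when $x\in\Gamma$ and $u=\cdots=u^{(j)}=0$, because $f$ is tangent to $\Gamma$. The memberships~\eqref{eq:inD} are finitely many identities. So there are $J\geq K$ and a neighbourhood $V$ of $\Gamma\times\{0\}$ such that these identities hold along~\eqref{eq:lift}, with $z=0$, as long as $(x,u,\ldots,u^{(J)})\in V$. Then $X=x$, $U=u$, $w=w_0$ and $Z=0$ along the curve. Thus~\eqref{eq:lift}, together with $z\equiv0$, is a trajectory of~\eqref{eq:fine} that produces $(x(t),u(t))$.

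Apply this to the trajectories with $u\equiv0$, at $t=0$. We obtain a smooth right inverse of $X$, defined near $\Gamma$, which sends $\eta\in\Gamma$ to $(\eta,0,0)$. Hence $X$ is a submersion at these points and Lemma~\ref{lem:realize} applies. After shrinking $V$, the lifts just constructed, with $\tau\equiv0$, lie in the domain of the compensator.

\medskip
\emph{A linearly invertible solution.} Let $\mu=m$. Consider the candidate $p_*=(\eta,0,0)$, which has $E(p_*)=0$, and let $D$, $\nabla$, $B_j$, $L$, $R_D$ now refer to $p_*$. The matrices $B_j$, $S_j$, $S$, $T$ depend only on $\eta$. The operators $D$, $\nabla$, $L$, $R_D$ map expressions linear in the $\lambda_j$ to expressions of the same kind, and $R_D$ raises the largest index $j$ by at most $\nu$.

Put $K_1=n(\nu+2)$ and $K_2=K_1+\nu+1$. Let $\psi\in\Rr^n$ be the vector whose $i$th entry is the first component of $\lambda_{(i-1)(\nu+2)}$. The entries of $\psi,D\psi,\ldots,D^{\nu+1}\psi$ are then distinct coordinates, namely the first components of $\lambda_0,\ldots,\lambda_{K_1-1}$. Define
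\[
\delta_*\coloneqq\Big(\psi+\sum_{i=0}^\nu B_i\lambda_{K_2-1-i},\ \ \lambda_{K_2},\ \ 0\Big),
\qquad p_0\coloneqq p_*+\delta_*-R_DL\delta_* .
\]
By~\eqref{eq:telescope},
\begin{equation}
L\delta_*=\nabla\psi-B_{\nu+1}\lambda_{K_1}.
\label{eq:Ldelta}
\end{equation}
The increment $p_0-p_*$ is linear in the $\lambda_j$, and it lies in the kernel of $L$ by~\eqref{eq:rightinv}. So~\eqref{eq:expand} gives $E(p_0)\in\mm^2$, and hence $\Dd\subseteq\mm^2$. By~\eqref{eq:inD}, the functions $X$ and $U$ of Proposition~\ref{prop:exact} have the same first derivatives as $X_0$ and $U_0$ on $\{\xi=0\}$.

Fix $\eta\in\Gamma$ and $y\in\R^n$, and assign values to the variables as follows. Set $\lambda_j=0$ for $j\geq K_1$, and set $\psi=y$. The expression $D^j\nabla\psi$ equals $D^{j+1}\psi$ plus a linear function of $\psi,\ldots,D^j\psi$. We can therefore choose the values of $D\psi,\ldots,D^{\nu+1}\psi$ successively so that $D^j\nabla\psi=0$ for $0\leq j\leq\nu$. At the resulting point $R_DL\delta_*=0$ by~\eqref{eq:Ldelta}, and so $X_0-\eta=y$. Since $X_0-\eta$ is linear in the $\lambda_j$ and $y$ is arbitrary, $X$ is a submersion at $(\eta,0,0)$. Lemma~\ref{lem:realize} applies.

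By~\eqref{eq:Ldelta}, $R_DL\delta_*$ involves only the $\lambda_j$ with $j\leq K_1+\nu=K_2-1$. Hence
\[
U_0=\lambda_{K_2}+\sum_{j<K_2}\Lambda_j(\eta)\lambda_j
\]
for some matrices $\Lambda_j$. This is the linearization of $u$ along any trajectory in $\tilde\Gamma$. As $v=\lambda_K$, it has vector relative degree $(K-K_2,\ldots,K-K_2)$, and its decoupling matrix is the identity.

\medskip
Finally, the constructions use only differentiation, composition, matrix inversion, Taylor's formula with integral remainder and the inverse function theorem. If the data are analytic, they can be carried out in the rings of analytic germs. \qed

\begin{remark}
For $\Gamma=\{x_0\}$, condition~\eqref{eq:C} is Kalman's rank condition. Thus every system with controllable linearization at an equilibrium has a representation like~\eqref{eq:exparam}. This does not conflict with~\cite{ChaLevMar89,Rou94}. Those results concern linearization of the entire extended state, which corresponds to requiring that $\tilde\Gamma$ also be a point.
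\end{remark}

\subsection*{Example}

System~\eqref{eq:example} satisfies~\eqref{eq:C} with $\nu=2$. The formulas~\eqref{eq:exparam} are an economical version of the general construction, with $\xi_3^3$ in the role of $\Theta$. The theorem applies equally to the ball and beam at its equilibrium.

For an example in which the ranks vary, let $\Gamma$ be the unit circle in $\R^2$ and
\[
f(x)=(-x_2,\ x_1),\qquad g(x)=x_1\,x .
\]
The input vector field vanishes at two points of $\Gamma$, where static transverse feedback linearization is impossible even locally. But $ad_fg=-x_2\,x$, so~\eqref{eq:C} holds with $\nu=1$. An analytic single-input compensator therefore linearizes the transverse dynamics around the whole circle.

\section{Extensions and applications}
\label{sec:extensions}

Section~\ref{sec:stab} records the consequences for set stabilization. Sections~\ref{sec:nonsingular} and~\ref{sec:lower} show that two features of the construction, its singularity and its added tangential states, are forced by the problem.

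\subsection{Stabilization of compact sets}
\label{sec:stab}

\begin{corollary}
\label{cor:stab}
Let $\Gamma$ be compact and satisfy~\eqref{eq:C}, and take either solution constructed above. There are $\varepsilon,c>0$ with the following property. Suppose that $\|\tau(0)\|,\|z(0)\|\leq\varepsilon$ and that the input $v$ keeps the solution of $\dot\xi=A_c\xi+B_cv$ in the ball $\|\xi\|\leq\varepsilon$. Then the solution of the extended system exists and is bounded for all $t\geq0$, and
\[
\dist(x(t),\Gamma)+\|u(t)\|\leq c\,\|\xi(t)\|\qquad\text{for all }t\geq0 .
\]
\end{corollary}

\begin{proof}
For some $\varepsilon_0>0$, the compact set $\{\|\tau\|,\|\xi\|,\|z\|\leq\varepsilon_0\}$ lies in the domain of~\eqref{eq:fine}. On this set $X-\eta$, $U$ and $Z$ are bounded by a constant times $\|\xi\|$. Since $H$ is Hurwitz, $\|z(t)\|\leq c_1(\|z(0)\|+\sup\|\xi\|)$ while the solution stays in the set, with $c_1$ independent of the solution. Also $\|\tau\|$ does not increase. For small $\varepsilon$ the solution therefore never leaves the set, and the estimate follows from $\dist(x,\Gamma)\leq\|X-\eta\|$.
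\end{proof}

If $\zeta(0)=0$ and $x(0)$ is near $\Gamma$, then $\tau(0)$, $\xi(0)$ and $z(0)$ are small. So for such initial conditions the plant inherits the performance of a design for the integrator chains, whether that is exponential convergence at an assigned rate or exact arrival at an assigned time.

\begin{corollary}
Let $\Gamma$ be a periodic orbit of $f$, with $f$ and $g$ analytic. Then GDTFL is solvable if and only if the periodic linear system obtained by linearizing~\eqref{eq:system} along $\Gamma$, modulo $T\Gamma$, is controllable.
\end{corollary}

\begin{proof}
An analytic time-varying linear system is controllable if and only if, at each instant, the matrices of~\cite{SilMea67} span the state space; see~\cite[Section 3.5]{Son98}. Here these matrices are $\pm ad_f^jg$ modulo $T\Gamma$. Compactness gives a uniform $\nu$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Nonsingular compensators for single-input systems}
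\label{sec:nonsingular}

Let $m=\mu=1$. Call a solution of GDTFL \emph{nonsingular} if $u$, regarded as an output of the nonlinear extended system, has a well-defined relative degree $\rho\geq0$ at each point of $\tilde\Gamma$. The case $\rho=0$ means $\beta\neq0$. The compensator of Section~\ref{sec:motivation} is singular, because $\beta=3z\xi_3^2/(1-4\gamma\omega^3)$ vanishes on $\tilde\Gamma$ but not on a neighbourhood of it.

\begin{theorem}
\label{thm:nonsingular}
Let $m=1$ and $r\geq2$, let $f$, $g$, $\Gamma$ be analytic, and suppose that
\begin{itemize}
\item[(a)] $T_x\Gamma\oplus\Gg_{r-1}(x)=\R^n$ for all $x\in\Gamma$.
\end{itemize}
Then GDTFL has a nonsingular solution if and only if
\begin{itemize}
\item[(b)] $\inv(\Gg_{r-2})(x)\subseteq T_x\Gamma+\Gg_{r-2}(x)$ for all $x\in\Gamma$.
\end{itemize}
In that case there is one with $r-1$ compensator states and $\beta\neq0$.
\end{theorem}

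\begin{proof}
Consider any solution with $\mu=1$, so that $\dot\xi_1=\xi_2,\ldots,\dot\xi_\kappa=v$. Let $\Ii_j$ be the set of local vector fields on $O$ that annihilate $\xi_i$ for all $i\leq\kappa-1-j$. These sets increase with $j$, and each is closed under Lie brackets and under multiplication by functions. Moreover $\tilde g\in\Ii_0$ and $[\tilde f,\Ii_j]\subseteq\Ii_{j+1}$. At points of $\tilde\Gamma$, the values of $\Ii_j$ lie in $T\tilde\Gamma+\tilde\Gg_j$.

Suppose that on some open set
\begin{equation}
(ad^j_{\tilde f}\tilde g)^x=0\quad(j<\rho),\qquad (ad^\rho_{\tilde f}\tilde g)^x=c\,g,\qquad c\text{ nowhere zero}.
\label{eq:rho}
\end{equation}
Then $Y_0\coloneqq c^{-1}ad^\rho_{\tilde f}\tilde g$ is $\pi$-related to $g$, and $\tilde f-\alpha Y_0$ is $\pi$-related to $f$. So $Y_i\coloneqq ad^i_{\tilde f-\alpha Y_0}Y_0$ is $\pi$-related to $ad_f^ig$, and by induction $Y_i\in\Ii_{\rho+i}$. Taking brackets, we find that on this open set
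\begin{equation}
\inv(\Gg_i)(x)\subseteq\dd\pi\,\Ii_{\rho+i}(x,\zeta).
\label{eq:project}
\end{equation}

If the solution is nonsingular, then~\eqref{eq:xbracket} shows that~\eqref{eq:rho} holds near each point of $\tilde\Gamma$, with $\rho$ the relative degree. By~\eqref{eq:level}, $\dd\pi\,\tilde\Gg_{\rho+i}\subseteq\Gg_i$ at that point. The right side of~\eqref{eq:project} is thus contained in $T_x\Gamma+\Gg_i(x)$. Taking $i=r-2$ proves (b).

Conversely, assume (b). Write $V_j=ad_f^jg$ and $\Ll=\inv(\Gg_{r-2})$. By (a) and Lemma~\ref{lem:ift},
\[
\Phi(\eta,s)\coloneqq\phi^{V_0}_{s_0}\circ\cdots\circ\phi^{V_{r-1}}_{s_{r-1}}(\eta)
\]
is an analytic diffeomorphism from a neighbourhood of $\Gamma\times\{0\}$ in $\Gamma\times\R^r$ onto a neighbourhood of $\Gamma$. Let $\varphi$ be the coordinate $s_{r-1}$, as in the flow construction of~\cite{NieMag08,Nie14}, and let $\mathcal S=\varphi^{-1}(0)$. On $\Gamma$ we have $\varphi=0$ and $L_{V_{r-1}}\varphi=1$.

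We claim that $\Ll$ is tangent to $\mathcal S$. The flows of the vector fields in an analytic Lie algebra preserve the distribution that it spans~\cite{Nag66,Sus73}. Let $x=\Phi(\eta,s)$ with $s_{r-1}=0$. Then $\dim\Ll(x)=\dim\Ll(\eta)$, and $\dd\Phi$ maps
\[
\big(T_\eta\Gamma\cap\Ll(\eta)\big)\times\R^{r-1}\times\{0\}
\]
injectively into $\Ll(x)\cap T_x\mathcal S$. By (a) and (b), $\Ll(\eta)=(T_\eta\Gamma\cap\Ll(\eta))\oplus\Gg_{r-2}(\eta)$, so the displayed space has dimension $\dim\Ll(\eta)$. Hence $\Ll(x)\subseteq T_x\mathcal S$, as claimed. Consequently there are analytic functions $c_j$ with
\[
L_{V_j}\varphi=c_j\varphi,\qquad 0\leq j\leq r-2 .
\]

We cancel the factors $c_j$ with a filter. Choose a single-output observable pair $(C,H)$ of order $r-1$, with $H$ Hurwitz, and append to the plant the equation $\dot z=Hz+b(x)u$. The vector fields $f^e=(f,Hz)$ and $g^e=(g,b)$ satisfy $ad^j_{f^e}g^e=(V_j,b_j)$, where $b_j=(L_f-H)^jb$. The equations
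\[
Cb_j=\sum_{i=0}^j(-1)^i\binom ji L_f^{\,j-i}(CH^ib)=-c_j,\qquad 0\leq j\leq r-2,
\]
determine $Cb,CHb,\ldots,CH^{r-2}b$ successively. By observability they have a unique solution $b$, and it is analytic. For
\[
\lambda(x,z)\coloneqq e^{Cz}\varphi(x)
\]
we obtain $L_{ad^j_{f^e}g^e}\lambda=(c_j+Cb_j)\lambda=0$ for $j\leq r-2$. For $j=r-1$ this derivative equals $e^{Cz}$ on $\tilde\Gamma\coloneqq\Gamma\times\R^{r-1}$. So $\lambda$ has relative degree $r$ along $\tilde\Gamma$, and the components of $\xi=(\lambda,L_{f^e}\lambda,\ldots,L_{f^e}^{r-1}\lambda)$ have independent differentials there~\cite[Section 4.1]{Isi95}. All $L^j_{f^e}\lambda$ vanish on $\tilde\Gamma$, since $f^e$ is tangent to it. By Lemma~\ref{lem:ift}, $(\pr(x),z,\xi)$ are coordinates near $\tilde\Gamma$. The feedback $u=(v-L^r_{f^e}\lambda)/L_{g^e}L_{f^e}^{r-1}\lambda$ completes the solution.
\end{proof}

Conditions (a) and (b) are those of the main theorem of~\cite{Nie14} in the full information case. When $\inv(\Gg_{r-2})$ is regular, they characterize local static solvability. Theorem~\ref{thm:nonsingular} identifies what they mean when that hypothesis is dropped, and the next example shows that the class of systems is then strictly larger.

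\subsection*{Example}

Let $\Gamma=\{0\}$ and
\[
\dot x_1=x_2+x_1x_3^2,\qquad\dot x_2=x_3,\qquad\dot x_3=u .
\]
The fields $g=\partial_3$ and $ad_fg=-\partial_2-2x_1x_3\partial_1$ are tangent to the plane $x_1=0$, so (b) holds. Their bracket is $-2x_1\partial_1$, so $\Gg_1$ is not involutive and there is no static solution. With $\dot z=-x_3^2$, the output $\lambda=e^zx_1$ satisfies $\dot\lambda=e^zx_2$ and $\ddot\lambda=e^z(x_3-x_2x_3^2)$. It has relative degree three, and its zero dynamics manifold is $\{x=0\}$. In contrast, system~\eqref{eq:example} violates (b), so every single-input solution for it is singular.

\subsection{The number of added tangential states}
\label{sec:lower}

The compensators of Theorem~\ref{thm:main} are large, and we have not tried to minimize their dimension. The next result shows that the dimension must grow with the codimension of the target.

\begin{proposition}
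\label{prop:lower}
Let $m=1$ and suppose that $\inv(\Gg_1)(x_0)=\R^n$ at some $x_0\in\Gamma$. Then every solution of GDTFL with $\mu=1$ satisfies $\dim\tilde\Gamma-\dim\Gamma\geq r-2$.
\end{proposition}

\begin{proof}
Take a neighbourhood $O'$ of a point of $\tilde\Gamma$ above $x_0$, small enough that $\inv(\Gg_1)=\R^n$ on $\pi(O')$. Let $\rho$ be the least $j$ such that $(ad^j_{\tilde f}\tilde g)^x$ does not vanish identically on $O'$. We have $\rho\leq\kappa-1$, because $T\tilde\Gamma+\tilde\Gg_{\kappa-1}$ projects onto $\R^n$ and $T\tilde\Gamma$ does not. By~\eqref{eq:xbracket}, condition~\eqref{eq:rho} holds on a nonempty open subset of $O'$.

At a point of this subset, the space of values of $\Ii_{\rho+1}$ has dimension at most $\dim\tilde\Gamma+\rho+2$. By~\eqref{eq:project}, $\dd\pi$ maps this space onto $\R^n$. The kernel contains the $\rho$ vectors $ad^j_{\tilde f}\tilde g$, $j<\rho$, whose $\xi$-components are independent. Hence $n+\rho\leq\dim\tilde\Gamma+\rho+2$, which is the claim.
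\end{proof}

For system~\eqref{eq:example} the bound is one, and it is attained by~\eqref{eq:exparam}.

\section{Conclusions}

With dynamic state feedback and a prescribed motion on the target, transverse feedback linearization near a whole submanifold is equivalent to the controllability rank condition~\eqref{eq:C}. The involutivity, regularity and topological hypotheses of the static theory can all be exchanged for finitely many stable tangential states in a possibly singular compensator. For analytic single-input systems satisfying the direct sum condition, involutivity at the points of the target decides whether the compensator can be nonsingular. Two questions remain open: the least dimension of a compensator, and the existence of compensators driven only by a measured output.

\begin{thebibliography}{99}

\bibitem{AkhNieWas15}
A.~Akhtar, C.~Nielsen, and S.~L. Waslander, \emph{Path following using dynamic transverse feedback linearization for car-like robots}, IEEE Trans. Robotics, 31 (2015).

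\bibitem{BanHau95}
A.~Banaszuk and J.~Hauser, \emph{Feedback linearization of transverse dynamics for periodic orbits}, Systems Control Lett., 26 (1995).

\bibitem{ChaLevMar89}
B.~Charlet, J.~L\'evine, and R.~Marino, \emph{On dynamic feedback linearization}, Systems Control Lett., 13 (1989).

\bibitem{Cor07}
J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{DSoNie21}
R.~S. D'Souza and C.~Nielsen, \emph{An algorithm for local transverse feedback linearization}, arXiv:2109.00641.

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, \emph{Flatness and defect of non-linear systems: introductory theory and examples}, Internat. J. Control, 61 (1995).

\bibitem{Gro86}
M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986, Section 2.3.

\bibitem{GuiPol74}
V.~Guillemin and A.~Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.

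\bibitem{HauSasKok92}
J.~Hauser, S.~Sastry, and P.~Kokotovi\'c, \emph{Nonlinear control via approximate input-output linearization: the ball and beam example}, IEEE Trans. Automat. Control, 37 (1992).

\bibitem{Isi95}
A.~Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, 1995.

\bibitem{Kan94}
W.~Kang, \emph{Approximate linearization of nonlinear control systems}, Systems Control Lett., 23 (1994).

\bibitem{KanKre92}
W.~Kang and A.~J. Krener, \emph{Extended quadratic controller normal form and dynamic state feedback linearization of nonlinear systems}, SIAM J. Control Optim., 30 (1992).

\bibitem{Nag66}
T.~Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan, 18 (1966).

\bibitem{Nie14}
C.~Nielsen, \emph{Transverse feedback linearization with partial information for single-input systems}, arXiv:1407.6967.

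\bibitem{NieMag06}
C.~Nielsen and M.~Maggiore, \emph{Output stabilization and maneuver regulation: a geometric approach}, Systems Control Lett., 55 (2006).

\bibitem{NieMag08}
C.~Nielsen and M.~Maggiore, \emph{On local transverse feedback linearization}, SIAM J. Control Optim., 47 (2008), pp.~2227--2250.

\bibitem{Rou94}
P.~Rouchon, \emph{Necessary condition and genericity of dynamic feedback linearization}, J. Math. Systems Estim. Control, 4 (1994).

\bibitem{SilMea67}
L.~M. Silverman and H.~E. Meadows, \emph{Controllability and observability in time-variable linear systems}, SIAM J. Control, 5 (1967).

\bibitem{Son98}
E.~D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.

\bibitem{Sus73}
H.~J. Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc., 180 (1973).

\bibitem{Tou72}
J.-C. Tougeron, \emph{Id\'eaux de fonctions diff\'erentiables}, Springer, 1972.

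\end{thebibliography}

\end{document}
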